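# Converging and non-converging selections of scaled cuts for two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Benders' decomposition for two-stage mixed-integer recourse models in which every iteration adds one scaled cut that separates the current master solution. Repeated closures of these cuts are known to recover the convex envelope of the expected second-stage cost function, but this does not decide whether such an algorithm converges. We show that the standard choice, the dominating cut, can fail. Our counterexample has one continuous first-stage decision and two scenarios. Starting from a low constant bound, and with fixed tie-breaking, both bounds stay arbitrarily far from the optimal value for a whole interval of first-stage costs.

In contrast, for every rational model with finitely many scenarios, a bounded first stage and finite recourse costs, we construct a selection of separating scaled cuts whose lower bounds converge to the optimal value. Unless the first-stage costs are generic, it may have to choose among tied master solutions, and we do not claim that it is efficient. Finally, weak cuts cannot be avoided in general. For every $\gamma\in(0,1]$, there is a warm-started model of dimension $O(1/\gamma)$ on which no selection converges if each cut achieves at least a fraction $\gamma$ of the dominating improvement.

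**Keywords:** stochastic programming, mixed-integer recourse, Benders' decomposition, cut selection

## 1 Introduction

Two-stage mixed-integer recourse (MIR) models describe planning problems in which discrete decisions have to be made under uncertainty. Their expected second-stage cost function is typically non-convex, and averaging linear cuts over the scenarios may leave a duality gap. The *scaled cuts* of van der Laan and Romeijnders (2021) remove this obstacle. If the outer approximation is repeatedly replaced by the supremum of all its scaled cuts, then it converges uniformly to the convex envelope of the expected second-stage cost function.

A Benders' algorithm does much less than this. It solves a master problem and adds a cut that separates the solution found. Van der Laan and Romeijnders select the *dominating* scaled cut, which gives the largest improvement at that solution. For classical optimality cuts, convergence follows because the cut is tight. A scaled cut need not be tight, and its depth depends on the outer approximation at points that the algorithm may never visit. We therefore ask whether scaled cuts still close the duality gap if each of them has to separate the current solution.

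The answer depends on which cuts are selected. Our main contributions are as follows.

- We show that dominating cuts need not converge, even with one first-stage decision and two scenarios. The failure occurs on an interval of first-stage costs, with or without cut enhancement.
- We prove that, under the standard assumptions of Section 2.1, every MIR model admits a sequence of separating scaled cuts whose lower bounds converge. For generic first-stage costs, no choice among master solutions is involved.
- We show that such a sequence may have to contain weak cuts. On a warm-started $n$-dimensional model, it needs a cut that achieves less than a fraction $6/(n+4)$ of the dominating improvement.

In the counterexample, the dominating cuts keep two unvisited points at almost the same objective value. The master solution is trapped between them, and the improvements decay geometrically. The converging selection instead uses shallow cuts to *steer* the master solution to points where substantial progress is possible.

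Section 2 introduces the model and discusses earlier work, and Section 3 states our results. We prove non-convergence in Section 4 and convergence in Section 5. Section 6 concludes.

*Notation:* Norms and diameters are Euclidean, and $\operatorname{diam}\emptyset=0$. Inequalities between functions hold on the first-stage feasible region $X$ unless another set is named. For a probability measure $\mu$, we write $\mu(f)=\int f\,d\mu$.

## 2 Problem Description and Literature Review

### 2.1 Problem Description

We consider the model
$$\eta^*:=\min_{x\in X}\{c^\top x+Q(x)\},\qquad Q(x):=\mathbb E_\omega v_\omega(x),$$
where $X=\{x\in\mathbb Z_+^{p_1}\times\mathbb R_+^{n_1-p_1}:Ax=b\}$ and
$$v_\omega(x):=\min_y\{q_\omega^\top y:\ W_\omega y=h_\omega-T_\omega x,\ y\in\mathbb Z_+^{p_2}\times\mathbb R_+^{n_2-p_2}\}.$$
We adopt the assumptions of van der Laan and Romeijnders (2021).

- (A1) Every $v_\omega$ is finite on $X$.
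- (A2) There are finitely many scenarios $\omega$.
- (A3) The set $X$ is non-empty and bounded.
- (A4) The data $A$, $b$, $W_\omega$ and the scenario probabilities are rational.

Under these assumptions, every $v_\omega$ is lower semi-continuous (lsc) and bounded from below on $X$; see Section 2.1 of their paper. Fixing the integer variables partitions $X$ into finitely many polytopes, which we call *slices*. Different slices are at distance at least one.

In our examples, we omit the affine changes of variables and the slack variables that bring $X$ into standard form. We also specify $v_\omega$ directly, as a minimum of finitely many rational affine functions, each restricted to a rational polytope. Such a function has the above form, with one binary variable per polytope.

### 2.2 Benders' Decomposition with Scaled Cuts

An *outer approximation* is a rational convex polyhedral function $\phi\le Q$.

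**Definition 1** (van der Laan and Romeijnders 2021)**.** A *scaled cut* for $\phi$ is an affine function
$$\ell=\frac{\mathbb E_\omega\ell_\omega}{1+\mathbb E_\omega\tau_\omega},$$
where $\tau_\omega\ge0$ and $\ell_\omega$ is affine with $\ell_\omega\le v_\omega+\tau_\omega\phi$. The pointwise supremum of these cuts is the *scaled cut closure* $\operatorname{SCC}(\phi)$. A scaled cut is *dominating* at $\bar x$ if $\ell(\bar x)=\operatorname{SCC}(\phi)(\bar x)$.

Every scaled cut satisfies $\ell\le Q$, and it remains a scaled cut if $\phi$ increases.

**Definition 2.** A *run* from an outer approximation $\phi_0$ is a finite or infinite sequence of the following iterations.

1. Select an optimal solution $x_k$, the *current solution*, of
$$LB_k:=\min_{x\in X}\{c^\top x+\phi_k(x)\}.\tag{MP}$$
2. Select a scaled cut $\ell_k$ for $\phi_k$ with $\ell_k(x_k)>\phi_k(x_k)$.
3. Set $\phi_{k+1}=\max\{\phi_k,\ell_k\}$.

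The run *converges* if $\sup_kLB_k=\eta^*$. Its upper bounds are $UB_k=\min_{j\le k}\{c^\top x_j+Q(x_j)\}$.

The algorithm in Section 3.2 of van der Laan and Romeijnders (2021) generates a run with dominating cuts. Their *cut enhancement* replaces $X$ in Definition 1 by $\{x\in X:c^\top x+\phi_k(x)\le UB_k\}$.

### 2.3 Earlier Convergence Results

Theorem 1 of van der Laan and Romeijnders (2021) states that the iterates $\phi_{k+1}=\operatorname{SCC}(\phi_k)$ converge uniformly to the convex envelope of $Q$. Romeijnders and van der Laan (2024) extend convergence to the convex envelope to multistage models. These results improve the approximation on the entire feasible region, which a run cannot be expected to do. The ReLU cuts of Deng and Xie (2024), see also Bansal and Küçükyavuz (2026), can be made tight at the current solution, but they add binary variables to the master problem.

The difference between a closure and a cutting plane algorithm is familiar from deterministic optimization. Owen and Mehrotra (2001) observe that disjunctive cuts generated only at the optimal vertex may fail to converge, and they obtain convergence by separating all near-optimal vertices. The convergent closure of Bienstock et al. (2020) also separates vertices that are not optimal.

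Like the latter work, and like Lemma 10 of van der Laan and Romeijnders (2021), we use that a small neighbourhood of an extreme point can be cut off. The additional difficulty is that we must first bring the current solution there.

## 3 Selection of Scaled Cuts

We first consider the *dominating rule* for a scalar first-stage decision. To make it unambiguous, we take the smallest optimal solution of (MP) and the pointwise largest dominating cut. The latter exists in every iteration of our example.

**Theorem 1.** *There is an $\varepsilon>0$ with the following property. For every integer $M\ge1$, there is a two-scenario MIR model with $X=[-N,N]$, $N=2M+2$, such that for every $c\in[-\varepsilon^2,\varepsilon^2]$ and every constant $\phi_0\le-2N$, the dominating rule generates an infinite run with*
$$LB_k<\tfrac35,\qquad \eta^*\ge M,\qquad UB_k\ge\eta^*+M\qquad\text{for all }k.$$
*The run is the same with and without cut enhancement. From the third iteration onwards, the dominating cut is unique. If $c$ is irrational, then every master problem has a unique solution.*

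*Proof.* See Section 4. □

Thus, a small random perturbation of $c$ does not restore convergence. Theorem 1 is consistent with convergence of the closure, and it does not cover variants that compute closures or branch on $x$.

Our second result shows that the failure is caused by the choice of cuts, and that separating the current solution is in itself no obstacle.

**Theorem 2.** *Every MIR model satisfying (A1)–(A4) admits a converging run from every outer approximation $\phi_0$. If $c$ lies outside a finite union of hyperplanes that depends only on $X$ and $\phi_0$, then the run can be chosen such that every master problem has a unique solution.*

*Proof.* See Section 5. □

One may hope to achieve this with cuts that are nearly dominating. Define the *strength* of the cut $\ell_k$ as
$$\frac{\ell_k(x_k)-\phi_k(x_k)}{\operatorname{SCC}(\phi_k)(x_k)-\phi_k(x_k)}\in(0,1].$$
No uniform positive bound on the strength can be added to Theorem 2.

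**Theorem 3.** *For every $n\ge3$, there is a two-scenario MIR model with an $n$-dimensional pure integer first stage, $c=0$ and $\eta^*=2$, and an outer approximation $\phi_0$, with the following property. If all cuts of a run from $\phi_0$ have strength at least $6/(n+4)$, then $LB_k<1$ for all $k$.*

*Proof.* Let $X=\{-1,1\}^n\cup\{0\}$. This is the intersection of $[-1,1]^n$ with the lattice of integer vectors whose components have equal parity, so it is a pure integer feasible region in a basis of that lattice.

Call a vertex of the cube even or odd according to its number of negative components. Take two equally likely scenarios with $v_i=2w_i$. Let $(w_1,w_2)$ equal $(2,0)$ at odd vertices, $(0,2)$ at even vertices, and $(1,1)$ at the origin. Then $Q\equiv2$. Let $\phi_0(x)=\|x\|_\infty$.

We show by induction that $\phi=1$ at all vertices and $\phi(0)=1-\Delta$ with $\Delta\in(0,1]$. In such a state, the current solution is $0$. Every scaled cut has the form $\ell=(\ell_1+\ell_2)/(1+t)$, where $\ell_i\le w_i+t_i\phi$, $t_i\ge0$ and $t=t_1+t_2$.

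Put $m_i=\ell_i-t_i$ and $B=-m_1(0)-m_2(0)$. Then $m_i\le w_i$ at the vertices, and $m_i(0)\le1-t_i\Delta$, so that $t\Delta\le2+B$. The origin is the average of the vertices of either parity, and hence $m_i(0)\le0$ and $B\ge0$. It follows that $\ell(0)=1-(1+B)/(1+t)<1$ and
$$\ell(0)-\phi(0)\le\frac{\Delta(1+\Delta)}{2+\Delta+B}.$$
The choice $m_i\equiv0$, $t_i=1/\Delta$ attains this bound with $B=0$. Therefore, the strength of $\ell$ is at most $(2+\Delta)/(2+\Delta+B)\le3/(3+B)$.

Suppose that $\ell(u)>1$ at a vertex $u$, say an odd one. Then $m_1(u)+m_2(u)>1$, and so $m_1(u)>1$. The neighbours of $u$ are even and have average $(1-2/n)u$, which gives
$$(1-2/n)\,m_1(u)+(2/n)\,m_1(0)\le0.$$
Thus $B>(n-2)/2$, and the strength of $\ell$ is less than $6/(n+4)$. The cuts in the run therefore leave $\phi$ unchanged at the vertices, which completes the induction. □

## 4 Proof of Non-Convergence

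In this section, we prove Theorem 1. We let $\varepsilon>0$ be a sufficiently small rational number, $|c|\le\varepsilon^2$, and $\kappa=10^{-3}$. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $M$, $c$ or the iteration.

### 4.1 The Model and Its Dominating Cuts

On $X=[-N,N]$, define
$$V(x)=\tfrac35-\min\{7\varepsilon+\tfrac54(1+x),\ 5\varepsilon+\tfrac54(1-x)\},\qquad \Lambda(x)=\max\{0,\ |x|-\tfrac25,\ V(x)\}.$$
Note that $V<\Lambda$ on $[-1,1]$, and that $V=\Lambda$ near $\pm N$. We take two equally likely scenarios with $v_i=2w_i$, where
$$w_1(x)=\begin{cases}\Lambda(x)+M&\text{if }|x|<\frac25\text{ or }\big||x|-1\big|<\kappa,\\ \Lambda(x)&\text{otherwise,}\end{cases}\qquad w_2(x)=\begin{cases}0&\text{if }|x|\in\{1,N\},\\ 1&\text{if }x=0,\\ N&\text{otherwise.}\end{cases}$$
The objective $cx+w_1(x)+w_2(x)$ lies in $[M,M+1]$ on $\{-1,0,1\}$, and it is at least $N-1=2M+1$ elsewhere. Hence, the bounds in Theorem 1 follow if we show that $\phi_k(0)<3/5$ and $x_k\notin\{-1,0,1\}$ for all $k$.

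Scaled cuts have the form
$$\ell=\frac{\ell_1+\ell_2}{1+t_1+t_2},\qquad \ell_i\le w_i+t_i\phi,\quad t_i\ge0.\tag{1}$$
Given $\phi$, let $H$ be the affine function that agrees with $\phi$ at $\pm1$, and put
$$e_\pm=\tfrac35-\phi(\pm1),\qquad \Delta=H(0)-\phi(0),\qquad \lambda=\frac{\Delta}{1+\Delta}.$$

**Lemma 1.** *Suppose that $e_\pm\in(0,7\varepsilon]$ and $\Delta>0$. Let $|\bar x|<1-\kappa$ with $|\bar x|\ne2/5$, and let $P$ be the affine piece of $\Lambda$ at $\bar x$. Then the unique dominating cut at $\bar x$ is*
$$\ell=H-\lambda(H-P).\tag{2}$$
*This remains true if the inequalities in (1) are imposed only on a subinterval of $X$ containing $[-1,1]$.*

*Proof.* The function $H-\phi$ is concave, vanishes at $\pm1$, and equals $\Delta$ at $0$. Thus, it is non-positive outside $(-1,1)$, and
$$(1-|x|)\Delta\le H(x)-\phi(x)\le2\Delta\quad\text{on }[-1,1].$$
Hence $H/\Delta\le w_2+\phi/\Delta$. Since $P\le w_1$, we obtain (2) from (1) with $\ell_1=P$, $t_1=0$, $\ell_2=H/\Delta$ and $t_2=1/\Delta$.

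To prove optimality, put $x^\circ=\max\{|\bar x|,2/5\}$ and $\pi=(H-P)(\bar x)/(1+\Delta)$. Since $P(\bar x)=x^\circ-2/5$ and $0<3/5-H(\bar x)\le7\varepsilon<\kappa$, we have $0<\pi<1-x^\circ$. The value of (2) at $\bar x$ is
$$\rho=P(\bar x)+\pi=H(\bar x)-\pi\Delta.$$
We define two probability measures with mean $\bar x$. If $|\bar x|>2/5$, then $\mu_1$ is the point mass at $\bar x$, and otherwise it is supported on $\{\pm2/5\}$. The measure $\mu_2$ has mass $\pi$ at $0$ and masses $(1-\pi\pm\bar x)/2>0$ at $\pm1$. Then
$$\mu_1(w_1)=P(\bar x),\quad \mu_2(w_2)=\pi,\quad \mu_1(\phi)\le H(\bar x)-(1-x^\circ)\Delta<\rho,\quad \mu_2(\phi)=\rho.$$
Integrating the inequalities in (1) yields
$$\ell_1(\bar x)+\ell_2(\bar x)\le\rho+t_1\mu_1(\phi)+t_2\rho\le(1+t_1+t_2)\rho,$$
so (2) is dominating.

Equality requires that $t_1=0$ and that $\ell_i=w_i+t_i\phi$ on the support of $\mu_i$. For $i=1$, this gives $\ell_1=P$, where in the case of a point mass we use that $w_1=P$ near $\bar x$. For $i=2$, it gives $\ell_2=t_2H$ and $t_2\Delta=1$. This proves uniqueness. The arguments for optimality and uniqueness only use points of $[-1,1]$. □

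We call (2) a *left*, *central* or *right* cut if $P(x)$ equals $-x-2/5$, $0$ or $x-2/5$, respectively. Evaluating (2) at $-1$, $0$ and $1$ shows that each cut strictly increases $\phi(0)$, and that its effect is
$$\begin{aligned}
\text{left:}\quad& e_-\leftarrow e_-/(1+\Delta),&&\Delta\leftarrow\lambda(1-e_+/2),\\
\text{right:}\quad& e_+\leftarrow e_+/(1+\Delta),&&\Delta\leftarrow\lambda(1-e_-/2),\\
\text{central:}\quad&&&\Delta\leftarrow\lambda H(0).
\end{aligned}\tag{3}$$
Values $e_\pm$ that are not listed remain unchanged. In particular, the conditions $e_\pm\in(0,7\varepsilon]$ and $\Delta>0$ are preserved.

### 4.2 The Iterates of the Dominating Rule

We first describe a sequence of cuts, and then show that the algorithm follows it. Start from $\phi=V$, for which $e_-=7\varepsilon$, $e_+=5\varepsilon$ and $\Delta=5/4-\varepsilon$, and add a central cut. Then proceed in *rounds* $k=1,2,\dots$, each consisting of a left or right cut followed by a central cut.

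Let $H_k$, $e_\pm^k$ and $\Delta_k$ be the values at the start of round $k$. Let $\tilde\Delta_k$ be the value of $\Delta$ used to compute the preceding central cut, which is $C_k=H_k/(1+\tilde\Delta_k)$. The slope of $cx+C_k(x)$ has the sign of
$$J_k:=e_-^k-e_+^k+2c(1+\tilde\Delta_k).$$
Round $k$ uses a left cut if $J_k\ge0$, and a right cut otherwise.

Each round thus pushes $J_k$ in the direction of zero, by a geometrically decreasing amount. The same feedback makes the beta-encoders of Daubechies et al. (2006) insensitive to perturbations.

**Lemma 2.** *The sequence has the following properties.*

*(i) $\Delta_1=1/3+O(\varepsilon)$, $\Delta_k/3\le\Delta_{k+1}\le3\Delta_k/5$, and $\tilde\Delta_k=O(\Delta_k)$.*

*(ii) The first three rounds are left, left and right, and any six consecutive rounds include both sides.*

*(iii) $J_k=O(\varepsilon\Delta_k)$.*

*Proof.* See appendix. □

*Proof of Theorem 1.* The first current solution is an endpoint $\bar x=\pm N$. The adjacent affine piece of $V$ is a scaled cut that is tight for $Q$ at $\bar x$. Since $\phi(\bar x)<Q(\bar x)$, every dominating cut has $t_1=t_2=0$ and $\ell_i(\bar x)=w_i(\bar x)$. Then $\ell_1$ is at most this piece of $V$, and $\ell_2\le0$ because $w_2(\pm1)=0$. Hence, this piece is the largest dominating cut.

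It exceeds $-2N$ on $X$, so the second current solution is the other endpoint, where the same argument applies. We now have $\phi=V$. The third current solution is $-4\varepsilon/5$, and Lemma 1 gives a central cut.

Suppose that the algorithm has followed our sequence up to the start of round $k$. We regard the two pieces of $V$ as a left and a right cut with $\lambda=5/4$. On $I=[-1+\kappa,1-\kappa]$, every cut (2) has $H>P$. Moreover, $H$ is non-decreasing over time on $I$, and $\lambda$ is strictly decreasing. This has two consequences.

- On $I$, each cut exceeds all earlier cuts of its type.
- On $[-2/5,2/5]$, where all pieces $P$ are non-positive, $C_k$ strictly exceeds all earlier cuts.

Both statements include the pieces of $V$, since these lie below the corresponding pieces $P$ on $I$. Therefore $\phi=\max\{\ell^-,C_k,\ell^+\}$ on $I$, where $\ell^-$ and $\ell^+$ are the latest left and right cuts.

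By Lemma 2, the parameters of these two cuts satisfy $\Delta_k\le\lambda^\pm\le3^6\Delta_k$, and $H$ has changed by $O(\varepsilon\lambda^\pm)$ since they were added. Consequently,
$$C_k=H_k-\Delta_k\big(1+O(\varepsilon)\big),\qquad \ell^\pm=H_k-\lambda^\pm\big(1\mp x+O(\varepsilon)\big),\tag{4}$$
where the error terms are affine functions with coefficients $O(\varepsilon)$. The slope of $cx+H_k(x)$ is $J_k/2-c\tilde\Delta_k=O(\varepsilon\Delta_k)$. Hence, $cx+\ell^-(x)$ is strictly decreasing and $cx+\ell^+(x)$ is strictly increasing.

By (4), $\ell^\pm$ meets $C_k$ at a point $x^\pm$ with
$$1\mp x^\pm=\Delta_k/\lambda^\pm+O(\varepsilon)\ge3^{-6}-O(\varepsilon)>\kappa.$$
Also $x^-<-2/5$ and $x^+>2/5$, since $C_k$ is the largest cut on $[-2/5,2/5]$. By convexity, the current solution is $x^-$ if $J_k\ge0$, and $x^+$ otherwise. Lemma 1 now gives the prescribed side cut.

Suppose that it is a left cut; the other case is symmetric. It equals
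$$H_k-\frac{\Delta_k}{1+\Delta_k}\big(1+x+O(\varepsilon)\big),$$
and so it meets $C_k$ at a point $\hat x=\Delta_k+O(\varepsilon)\in(-2/5,2/5)$. We have $\hat x\ne0$, because the cut strictly increases $\phi(0)$. Near $\hat x$, the master objective is strictly decreasing on the left and non-decreasing on the right. Thus, $\hat x$ is the next current solution, and Lemma 1 gives a central cut. This completes the induction.

No current solution lies in $\{-1,0,1\}$, and $\phi(0)<3/5$ throughout, which proves the bounds. Ties in (MP) require $c=0$ or $J_k=0$. Either implies that $c$ is rational, since $e_\pm^k$ and $\tilde\Delta_k$ are rational.

Finally, cut enhancement replaces $X$ by an interval that contains the current solution. It also contains $[-1,1]$, where $cx+\phi(x)<1\le\eta^*$. Lemma 1 and the argument for the endpoints apply unchanged. □

## 5 Proof of Convergence

In this section, we prove Theorem 2. Fix $U<\eta^*$ and $R\ge\max\{1,\operatorname{diam}X\}$. We work with the master objective $f(x)=c^\top x+\phi(x)$, and we call $\ell$ a *cut* if $\ell(x)-c^\top x$ is a scaled cut for $\phi$. We write
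$$m=\min_Xf,\qquad K(t)=\{x\in X:f(x)\le t\},\qquad K^<(t)=\{x\in X:f(x)<t\}.$$
These symbols refer to the current state of the run, so $f$ increases and the sets shrink over time. We allow real cut coefficients for now, and restore rationality at the end.

### 5.1 Local Cuts

The following lemma is the only way in which we generate cuts.

**Lemma 3.** *There exist $r,\theta\in(0,1)$, depending only on the model and on $U$, with the following property. Let $S\subseteq X$ be a non-empty set of diameter at most $r$, or the union of two such sets in different slices. If $\ell$ is affine, $\delta>0$, and*
$$\ell\le U,\qquad \ell\le f+\theta\delta,\qquad \ell\le f-\delta\ \text{ on }X\setminus S,$$
*then $\ell$ is a cut.*

*Proof.* Put $\epsilon=(\eta^*-U)/2$ and $\bar v_\omega(x)=\min\{c^\top x+v_\omega(x),B\}$, where $B$ is so large that $\mathbb E_\omega\bar v_\omega\ge\eta^*$. These functions are bounded and lsc.

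There is an $r\in(0,1)$ such that $\mathbb E_\omega\inf_{S'}\bar v_\omega\ge U+\epsilon$ for every non-empty $S'\subseteq X$ of diameter at most $r$. Otherwise, a sequence of violating sets would shrink to a point $x\in X$, and lower semi-continuity would give $\mathbb E_\omega\bar v_\omega(x)\le U+\epsilon<\eta^*$.

Choose an affine function $a_\omega$ that equals $\inf_{S'}\bar v_\omega$ on each of the one or two parts $S'$ of $S$. For one part, take a constant. For two parts, interpolate along an integer coordinate in which their slices differ. These functions are bounded on $X$, uniformly in $S$. Thus, with $d_\omega=a_\omega-\mathbb E_\omega a_\omega$, there is a constant $C>\epsilon$, independent of $S$, such that
$$\bar v_\omega-d_\omega-U\ge\epsilon\ \text{ on }S,\qquad \bar v_\omega-d_\omega-U\ge-C\ \text{ on }X.$$

Set $\theta=\epsilon/C$ and $\tau=C/\delta$. Then $\tau(\ell-f)$ is at most $\epsilon$ on $S$ and at most $-C$ elsewhere. Together with $\ell\le U$, this gives $(1+\tau)\ell+d_\omega\le\bar v_\omega+\tau f$, and hence
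$$(1+\tau)(\ell-c^\top x)+d_\omega\le v_\omega+\tau\phi.$$
Since $\mathbb E_\omega d_\omega=0$, the resulting scaled cut is $\ell-c^\top x$. □

**Lemma 4.** *Let $s,\iota>0$. A run contains only finitely many cuts $\ell\le U$ that have gradient norm at most $s$ and exceed $f$ by at least $\iota$ at the current solution.*

*Proof.* Each such cut takes a value in $[LB_0,U]$ on the bounded set $X$, so their coefficients are bounded. Each exceeds all earlier ones by at least $\iota$ somewhere on $X$, so they have no convergent subsequence. □

### 5.2 Steering the Current Solution

We show that the current solution can be moved close to any point $u$ with $f(u)<U$, without changing $f(u)$. The proof is by induction on the diameter of the level set through $u$.

**Definition 3.** We say that *steering is possible below $D$* if the following holds in every state $f$. Let $u\in X$, $a=f(u)<a^+\le U$ and $\gamma>0$, and suppose that $\operatorname{diam}K(a)<D$. Then there is a finite run whose cuts satisfy
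$$\ell\le a^+,\qquad \ell(u)\le a,\tag{5}$$
and after which some optimal solution $\bar x$ of (MP) satisfies $\|\bar x-u\|<\gamma$. We refer to $a^+$ as the *ceiling*.

Steering allows us to raise the lower bound.

**Lemma 5.** *Suppose that steering is possible below $D$. If $t'<t\le U$ and $\operatorname{diam}K(t)<D$, then a finite run with cuts $\ell\le t$ achieves $m\ge t'$.*

*Proof.* Fix $x^0\in X$, and put $\beta=(t-t')/(4R^2)$ and $\delta=\beta r^2/8$. While $m<t'$, let $u$ minimize $f(x)-\beta\|x-x^0\|^2$ over $X$, and define
$$\ell(x)=f(u)+2\beta(u-x^0)^\top(x-u)+\theta\delta.$$
Then $f(u)\le m+\beta R^2<t$ and $\ell\le m+4\beta R^2\le t$. By the choice of $u$,
$$\ell(x)\le f(x)-\beta\|x-u\|^2+\theta\delta.$$
Lemma 3 with $S=\{x\in X:\|x-u\|\le r/2\}$ shows that $\ell$ is a cut.

Steer towards $u$, with ceiling $t$, until $\ell(\bar x)\ge f(u)+\theta\delta/2$. Since $f(\bar x)\le f(u)$, we may then add $\ell$. By Lemma 4, this can be repeated only finitely often. □

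**Proposition 1.** *Steering is possible below every $D$.*

*Proof.* Put $\sigma=r^2/(200R)$ and $\xi=\theta\sigma/5$. We prove the claim for $D=r$, and then pass from any $D\ge r$ to $D+\xi$. By compactness, a strict upper bound on $\operatorname{diam}K(a)$ also holds for $\operatorname{diam}K(a^+)$ if $a^+$ is close to $a$. We may always lower the ceiling to achieve this.

*Step 1: The case $D=r$.* Assume that $S=K(a^+)$ has diameter less than $r$. Put $\delta=(a^+-a)/2$ and $s=\theta\delta/(2R)$. While $\|\bar x-u\|\ge\gamma$, add
$$\ell(x)=\min\{a,m+sR\}+s\,\frac{(\bar x-u)^\top(x-u)}{\|\bar x-u\|}.$$
We have $\ell\le m+\theta\delta$, $\ell\le a^+-\delta$ and $\ell(u)\le a$. Thus, $\ell$ is a cut by Lemma 3, and it satisfies (5). Since $\ell(\bar x)\ge m+s\gamma$, the loop is finite by Lemma 4.

*Step 2: Cuts near the end of a long chord.* From now on, suppose that steering is possible below $D\ge r$. Let $u$, $a$ and $a^+$ be given, and assume that the initial set $K^+=K(a^+)$ has diameter less than $D+\xi$.

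Consider $p,p'\in K(a)$ with $\|p-p'\|\ge D-\xi$, labelled such that $\|p-u\|\ge\|p'-u\|$. Define
$$h(x)=\frac{(p-p')^\top(p-x)}{\|p-p'\|},\qquad G=\{x\in K^+:h(x)\le2\sigma\}.$$
Every $x\in K^+$ satisfies $\|x-p'\|\le\|p-p'\|+2\xi$, and hence $h(x)\ge-2\xi$. For $x\in G$,
$$\|x-p\|^2=\|x-p'\|^2-\|p-p'\|^2+2\|p-p'\|h(x)\le4R\xi+4R\sigma\le r^2/25.$$
Thus, $G$ has diameter less than $r$ and lies in the slice of $p$. Moreover, $u\notin G$, because $\|u-p\|\ge(D-\xi)/2>r/5$.

Suppose that the current solution satisfies $h(\bar x)\le2\xi$. With $s=(a^+-a)/(2R)$, consider
$$\ell=m+s(3\xi-h).\tag{6}$$
We have $\ell\le a^+-s\sigma$ on $X$, $\ell\le m-s\sigma$ on $K^+\setminus G$, and $\ell\le m+5s\xi=m+\theta s\sigma$ on $G$. By Lemma 3 with $S=G$ and $\delta=s\sigma$, this is a cut. It satisfies (5), and $\ell(\bar x)\ge m+s\xi$. By Lemma 4, only finitely many cuts (6) can be added for the given $a$ and $a^+$, even if $p$ and $p'$ vary.

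*Step 3: Steering if $\operatorname{diam}K^<(a)<D$.* While $\operatorname{diam}K(a)\ge D$, let $p,p'\in K(a)$ attain this diameter, and define $h$ and $G$ as in Step 2. There are three cases.

(a) If $K^<(a)=\emptyset$, then $p$ is optimal in (MP). We select it as the current solution and add (6).

(b) If $h(y)<2\xi$ for some $y\in K^<(a)$, then we steer towards $y$, with ceiling $a$, until $h(\bar x)\le2\xi$. This is possible because $\operatorname{diam}K(f(y))<D$. We then add (6).

(c) Otherwise, $h\ge2\xi$ on the non-empty closure $Y$ of $K^<(a)$. In this case, the slice of $p$ does not meet $K^<(a)$. If it did, then convexity of $f$ would give $p\in Y$, whereas $h(p)=0$. We construct a cut that separates the current solution in one slice and removes part of $K(a)$ in another.

Put $\beta=\xi/(4R^2)$, $\nu=\beta r^2/8$ and $\zeta=\theta\nu/3$. Let $y$ minimize $h(x)-\beta\|x-p\|^2$ over $Y$, and define
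$$g(x)=h(x)-2\beta(y-p)^\top(x-p)+g_0,$$
where $g_0$ is chosen such that $\min_{K(a)}g=0$. Let $z$ attain this minimum. Since $h(p)=0$, we have $g_0\ge0$. The function $g$ is 2-Lipschitz, and
$$g\ge h-\xi/2,\qquad g(y)>\xi,\qquad g(x)\ge g(y)+\beta\|x-y\|^2\ \text{ for }x\in Y.\tag{7}$$
By compactness, there is an $a'\in(a,a^+]$ with $g\ge-\zeta$ on $K(a')$.

Use Lemma 5, with $t'<t<a$, to bring $m$ so close to $a$ that
$$s':=\frac{a-m}{g(y)}\quad\text{satisfies}\quad s'\big(1+\max_X|g|\big)\le a'-a.$$
Next, steer towards a point of $K^<(a)$ near $y$, with a ceiling below $a$, until $g(\bar x)<g(y)+\zeta$. All these cuts are smaller than $a$. Hence, they change neither the set $K^<(a)$ nor the values of $f$ outside it. We recompute $s'$ with the new value of $m$. It remains positive and does not increase.

Now consider
$$\ell=a+s'(2\zeta-g).\tag{8}$$
We verify the conditions of Lemma 3 with $\delta=s'\nu$ and
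$$S=G\cup\{x\in K^<(a):\|x-y\|\le r/2\}.$$
The two parts of $S$ are non-empty and lie in different slices.

- On $X$, we have $\ell\le a'-s'(1-2\zeta)\le a'-\delta$. In particular, $\ell\le f-\delta$ outside $K(a')$.
- On $K^<(a)$, (7) gives $\ell(x)\le m+s'(2\zeta-\beta\|x-y\|^2)$. This is at most $f(x)+\theta\delta$, and it is at most $f(x)-\delta$ if $\|x-y\|>r/2$.
- On $K(a')\setminus K^<(a)$, we have $f\ge a$ and $\ell\le a+3s'\zeta=a+\theta\delta$. At points of this set outside $G$, including $u$, we have $g\ge2\sigma-\xi/2\ge2\nu$, and thus $\ell\le a-\delta$.

Hence, (8) is a cut satisfying (5). We may add it, since $\ell(\bar x)>a-s'g(y)=m$. It exceeds $a$ at all points within distance $\zeta/2$ of $z$. The points $z$ from different occurrences of case (c) are therefore more than $\zeta/2$ apart.

Since $X$ is bounded, case (c) occurs finitely often. The same holds for cases (a) and (b) by Step 2. Thus, we eventually have $\operatorname{diam}K(a)<D$, and the induction hypothesis lets us steer to $u$.

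*Step 4: The general case.* While $\operatorname{diam}K^<(a)\ge D$, choose $p,p'\in X$ that minimize $\max\{f(p),f(p')\}$ subject to $\|p-p'\|\ge D-\xi$. The minimum is attained by compactness, and it is less than $a$. Label the two points as in Step 2. By minimality,
$$\operatorname{diam}K^<(f(p))\le D-\xi<D,$$
and also $\operatorname{diam}K(f(p))<D+\xi$. Hence, Step 3 applies to $p$ in place of $u$, with ceiling $a$. It yields a current solution with $h(\bar x)\le2\xi$, after which we add (6).

All these cuts satisfy (5), and by Step 2 the loop is finite. When it ends, Step 3 applies to $u$. □

One further lemma is needed to avoid ties. We call $f$ *untied* if the vertices of its epigraphs over the slices of $X$ all have different heights. In that case, (MP) has a unique solution.

**Lemma 6.** *If $f$ is untied, then every non-empty open set of affine functions contains a non-empty open subset on which $\max\{f,\ell\}$ is untied.*

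*Proof.* See appendix. □

*Proof of Theorem 2.* For $j=1,2,\dots$, apply Proposition 1 and Lemma 5 with $D>R$, $t=U=\eta^*-1/j$ and $t'=\eta^*-2/j$. Concatenating the resulting finite runs gives a run with $\sup_kLB_k=\eta^*$.

At the moment it is added, each cut $\ell$ can be replaced by any affine function $\ell'$ with $\ell'<\ell$ on $X$ and sufficiently close coefficients. Indeed, Lemma 3 and all upper bounds continue to apply. The lower bounds on $\ell$ are only used to separate the current solution, to invoke Lemma 4, and to remove a ball around $z$. For these purposes, half of the stated margins suffices.

The admissible replacements contain a non-empty open set. We can therefore choose every $\ell'(x)-c^\top x$ to be rational.

Finally, the $x$-coordinates of the vertices of the initial epigraphs do not depend on $c$. Thus, $c^\top x+\phi_0(x)$ is untied for all $c$ outside finitely many hyperplanes. By Lemma 6, we can then choose the rational replacements such that $f$ remains untied. □

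## 6 Conclusion

For scaled cuts, convergence of the closure and convergence of Benders' decomposition are different properties. Dominating cuts can leave an arbitrarily large gap on an interval of first-stage costs. Under (A1)–(A4), separating the current solution is nevertheless sufficient for the lower bounds to converge, provided that the cuts and any ties are handled appropriately. In general, this requires cuts that are much weaker than the dominating one.

Our converging selection is deeply recursive. We give no bound on its number of iterations and make no claim about its upper bounds. It would be valuable to find a simple converging rule, and to determine whether a version of Theorem 3 holds in fixed dimension or for an open set of first-stage costs.

## Appendix

*Proof of Lemma 2.* (i) By (3), $\Delta_1=\frac59\cdot\frac35+O(\varepsilon)$, $\Delta_{k+1}\le3\Delta_k/5$, and
$$\Delta_{k+1}=\frac{3\Delta_k}{5(1+2\Delta_k)}\big(1+O(\varepsilon)\big).\tag{9}$$
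Hence $\Delta_{k+1}/\Delta_k\ge9/25-O(\varepsilon)>1/3$. Moreover, $\tilde\Delta_1\le4\Delta_1$ and $\tilde\Delta_{k+1}\le\Delta_k\le3\Delta_{k+1}$. Since $\sum_k\Delta_k<1$, we also obtain $\varepsilon\le e_\pm^k\le7\varepsilon$ for all $k$.

(ii) By (9), $\Delta_2=3/25+O(\varepsilon)$. Up to errors $O(\varepsilon^2)$, we have
$$J_1=2\varepsilon,\qquad J_2=\big(7\cdot\tfrac34-5\big)\varepsilon=\tfrac14\varepsilon,\qquad J_3=\big(7\cdot\tfrac34\cdot\tfrac{25}{28}-5\big)\varepsilon=-\tfrac5{16}\varepsilon.$$
This determines the first three rounds.

For $k\ge2$ and $1\le i\le5$, iterating (9) and using $\Delta_k\le\Delta_2$ gives
$$\frac{\Delta_{k+i}}{\Delta_k}=\frac{1+O(\varepsilon)}{(5/3)^i(1+5\Delta_k)-5\Delta_k}\ge\frac{5}{8(5/3)^i-3}-O(\varepsilon).$$
The five fractions on the right exceed $0.483$, $0.260$, $0.146$, $0.085$ and $0.050$, whose sum is $1.024$. Therefore,
$$\Pi:=\prod_{i=1}^5(1+\Delta_{k+i})\ge1+1.01\Delta_k.$$

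Suppose that round $k\ge2$ is left and that the next five rounds are right. By (3),
$$J_{k+6}=\frac{J_k}{1+\Delta_k}+e_+^k\Big(\frac1{1+\Delta_k}-\frac1\Pi\Big)+2c\Big(1+\tilde\Delta_{k+6}-\frac{1+\tilde\Delta_k}{1+\Delta_k}\Big).$$
The first term is non-negative, the second is at least $\varepsilon\Delta_k/200$, and the third is $O(\varepsilon^2\Delta_k)$. Hence $J_{k+6}>0$, and round $k+6$ is left. With the sides exchanged, the same argument gives $J_{k+6}<0$. The first block of equal sides has length two, so every block has length at most five.

(iii) By (3) and (i), $J_{k+1}-J_k=O(\varepsilon\Delta_k)$. For $k\ge6$, the numbers $J_{k-5},\dots,J_k$ include a negative and a non-negative one. Thus $J_k=O(\varepsilon\Delta_{k-5})=O(\varepsilon\Delta_k)$. For $k\le5$, the claim follows from $J_k=O(\varepsilon)$ and (i). □

*Proof of Lemma 6.* We first restrict $\ell$ to a small open set in which its graph contains no vertex of the current epigraphs. Every vertex after adding $\ell$ is then either an old vertex or the intersection of the graph of $\ell$ with the relative interior of an old edge. The new vertices depend continuously on $\ell$. Since $f$ is untied, no edge is horizontal.

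If a new vertex has the same height as an old one, then adding a small constant to $\ell$ removes the tie. Two distinct new vertices have different $x$-coordinates. If they are tied, then we add a small affine function that vanishes at the first but not at the second. This keeps the first vertex fixed and changes the height of the second.

Sufficiently small perturbations create no new ties. We can thus remove the finitely many ties one at a time, and the result remains untied on a neighbourhood. □
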